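\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\rhohat}{\hat\rho}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}

\begin{document}

\title{Minimax Hedging for Arbitrary Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum state estimate must be hedged against events that the data cannot exclude. This paper determines what hedging costs. Every measurement has a constant $\kappa$, given by a semidefinite program. Linear inversion followed by an ``add $\beta$'' rule with $\beta=\kappa\sqrt N/d$ has relative entropy risk $O(\kappa\log d/\sqrt N)$. In dimension $d\ge3$, no estimator improves on this by more than logarithms of $d$ once $\kappa/\sqrt N\le1/d$, or once $\kappa/\sqrt N\le1$ if the measurement is symmetric. Adaptive protocols escape the $1/\sqrt N$ law only by using exponentially large circuits. For $n$ qubits measured with $G$ gates per copy, infidelity $\epsilon$ takes $\Theta(d^3/\epsilon^2)$ copies when $n^2\lesssim G\lesssim d/n$, and $\tilde\Theta(\min\{d^3/\epsilon^2,\,d^5/(G\epsilon)\})$ copies when $d\lesssim G\le d^2$.
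\end{abstract}

\maketitle

A tomographer who measures $N$ copies of a $d$-dimensional state $\rho$ and reports $\rhohat$ has made predictions about every measurement, including those never performed. The small eigenvalues of $\rhohat$ are the dangerous predictions, because the relative entropy $D(\rho\|\rhohat)$ diverges if $\rhohat$ excludes anything that $\rho$ allows.

Blume-Kohout \cite{RBK10} proposed to guard against this by multiplying the likelihood by $\det(\rho)^\beta$. He wanted a procedure that performs well whatever was measured. He left open how the hedge should be chosen, whether a different hedge would be better, and what happens beyond one qubit.

This paper gives a rule that is provably near-optimal for every measurement, in a range of accuracies specified below. {\bf Invert the data linearly, discard the negative eigenvalues to get a state $\tilde\rho$, and report
\begin{equation}\label{eq:rule}
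\rhohat=\frac{N\tilde\rho+\beta I}{N+d\beta},\qquad \beta=\frac{\kappa\sqrt N}{d},
\end{equation}
where $\kappa$ is a computable constant of the measurement.} Showing that the rule works is easy. Most of the paper goes to showing that nothing works much better, even if the measurements are chosen adaptively, unless they are exponentially hard to perform.

\textbf{Background:} Three losses will appear: $D$, the trace distance $T=\frac12\|\rho-\rhohat\|_1$, and the infidelity $\delta=1-\|\sqrt\rho\sqrt{\rhohat}\|_1^2$. They satisfy $\delta\le D$ and $\delta\le2T$, so a lower bound for $\delta$ bounds all three. The \emph{risk} of a protocol is its expected loss, maximized over $\rho$. The letters $c,c_0,C$ denote positive absolute constants, and $\tilde O,\tilde\Theta$ hide powers of $\log(d/\epsilon)$.

For a classical source observed directly, Lidstone's rule with constant $\beta$ has relative entropy risk of order $1/N$ \cite{Lidstone,Krichevskiy}. This is the square of the error in total variation. An event that has not appeared in $N$ trials is known to be rare, so little hedging is needed.

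The null vectors of a quantum estimate usually correspond to outcomes that were never tested \cite{RBK10}. Ferrie and Blume-Kohout \cite{FBK16} showed that this forces a risk of order $N^{-1/2}$ for discrete nonadaptive measurements, and at least $(N\log N)^{-1/2}$ for the uniform qubit measurement. Haah \emph{et al.}\ \cite{Haah} showed that nonadaptive tomography needs $\tilde\Omega(d^3/\epsilon^2)$ copies for infidelity $\epsilon$. Neither result identifies the risk of a given measurement.

Adaptivity is the accepted remedy. Measuring in the estimated eigenbasis restores the $1/N$ rate for a qubit \cite{Bagan,Mahler}, and $\tilde O(d^3/\epsilon)$ adaptively measured copies suffice in general, for infidelity \cite{Chen} and for relative entropy \cite{FO}. These protocols use arbitrary bases. Tight or nearly tight lower bounds for restricted adaptive measurements are known in trace distance \cite{LoweNayak,Acharya,Keskin}. They imply only a $1/\epsilon$ dependence for infidelity, and so leave room for the full quadratic gain.

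\textbf{Optimal Hedging:} A \emph{library} $\cM$ is a set of POVMs, each with finitely many outcomes. A protocol over $\cM$ measures each copy with a member of $\cM$, chosen in the light of all earlier outcomes. A \emph{mixture} picks a member at random from a finitely supported distribution and records the choice. It is itself a POVM.

A POVM $M=\{E_i\}$ and a positive operator $W$, with eigenvalues $w_a$, define two quadratic forms on traceless Hermitian matrices:
\begin{align}
F_{M,\sigma}(H)&=\sum_i\frac{(\Tr E_iH)^2}{\Tr E_i\sigma},\\
J_W(H)=\|H\|_W^2&=\sum_{a,b}\frac{2|H_{ab}|^2}{w_a+w_b}.
\end{align}
These are the classical Fisher information at $\sigma$ and the quantum Fisher information at $W$. Define
\begin{equation}\label{eq:kappa}
\kappa(\cM)^2=\sup_\sigma\ \inf_{M,W}\ \Tr\!\left[J_WF_{M,\sigma}^{-1}\right],
\end{equation}
where $\sigma$ and $W$ range over full-rank states and $M$ over mixtures. The trace equals $\sum_j\|H_j\|_W^2$ for any basis $\{H_j\}$ that is orthonormal for $F_{M,\sigma}$.

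For a single POVM, $\kappa^2$ is the value of the semidefinite program
\begin{equation}\label{eq:sdp}
\begin{gathered}
\text{minimize}\quad\Big\|\sum_i\|X_i\|_W^2\,E_i\Big\|\\
\text{such that}\quad\mu+\sum_i\Tr(\rho E_i)X_i=\rho\ \text{ for all states }\rho,
\end{gathered}
\end{equation}
over states $W$ and Hermitian $\mu,X_i$ with $\Tr X_i=0$. Take any solution within a factor of two of the optimum. If outcome $i$ appears $n_i$ times, put $\rho_{\rm lin}=\mu+\sum_in_iX_i/N$. The state $\tilde\rho$ in Eq.~(\ref{eq:rule}) is the positive part of $\rho_{\rm lin}$, normalized.

Call a library \emph{symmetric} if it is invariant, up to relabeling of outcomes, under conjugation by an irreducible finite group, such as the Pauli group. Say that it has \emph{complexity} $g\ge1$ if there is a set $\cE$ of unit vectors with two properties. Every effect is a nonnegative combination of the projectors $\proj e$, $e\in\cE$. And every vector of $\cE$ lies within distance $1/d$ of one of at most $e^g$ fixed unit vectors.

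\textbf{Theorem 1.} \emph{Let $d\ge3$. Let $\cM$ be either a single POVM, in which case put $g=1$, or a library of complexity $g\le c_0d$. Write $\eta=\kappa(\cM)/\sqrt N$.}

\emph{(a) If $\eta\le1$, then rule (\ref{eq:rule}), applied to a suitable fixed mixture, satisfies for every $\rho$}
\begin{equation}
\E T\le C\eta,\qquad\E D\le C\eta\log d.
\end{equation}

\emph{(b) If $\eta\le1/d$, or if $\cM$ is symmetric and $\eta\le1$, then every protocol over $\cM$ satisfies}
\begin{equation}
\sup_\rho\E\,\delta\ \ge\ \frac{c\,\eta}{\sqrt g\,\log^2d}.
\end{equation}

So for a fixed measurement the minimax relative entropy, infidelity and trace distance all agree, up to logarithms of $d$ alone. The classical squaring never occurs.

The reason is superposition. A mixture of just two random superpositions generates as much statistical noise as any full-rank state $\sigma$, on average, in any fixed measurement. Yet it has a large kernel. An adversary can place a small unknown operator in that kernel, where the noise hides it and where an error costs its full trace norm. Appendices A--C give the proof.

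\textbf{Performance:} For symmetric libraries one may take $\sigma=W=I/d$ in Eq.~(\ref{eq:kappa}). On $n$ qubits, with $d=2^n$, this gives the following values.
\begin{center}
\begin{tabular}{lc}
measurement & $\kappa^2$\\ \hline
random Clifford basis & $(d+1)(d^2-1)$\\
random Pauli basis & $10^n-1$\\
all fully separable POVMs & $10^n-1$\\
random Pauli observable & $(d^2-1)^2$
\end{tabular}
\end{center}
The separable library has complexity $O(n^2)$. Hence, for large $n$, adaptive local measurements need $10^n/\epsilon^2$ copies, up to powers of $n$, to reach infidelity or relative entropy $\epsilon$. Plain Pauli tomography already achieves this.

The obstruction also survives joint measurements. The definition of complexity applies unchanged to POVMs on several copies.

\textbf{Theorem 2.} \emph{Suppose each round of a protocol measures at most $t$ fresh copies jointly, with a POVM chosen adaptively from a library of complexity $g$. If $gt\le c_0d$, then}
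\begin{equation}
\sup_\rho\E\,\delta\ \ge\ c\min\left\{\frac1t,\ \frac{d^{3/2}}{t^2\sqrt N}\right\}.
\end{equation}

Consider circuits of $G$ two-qubit gates followed by readout in the computational basis, with $G,t\le d$. Allow either arbitrary gates and no ancillas, or a fixed finite gate set and any number of ancillas. Counting layouts, gates (to precision $1/Gd$) and outcomes gives $g=O(n(G+t))$.

Take $t=1$, and let the gates include the Clifford generators. A Clifford basis costs $O(n^2)$ gates \cite{AG}. So for $Cn^2\le G\le cd/n$, the minimax infidelity is
\begin{equation}
\Theta\big(\min\{1,\sqrt{d^3/N}\}\big),
\end{equation}
with no logarithmic factors. Polynomial-size circuits acting on polynomially many copies at once improve this by at most a power of $n$.

Beyond $G\approx d$ the quadratic gain appears, and its price can be computed.

\textbf{Theorem 3.} \emph{Let $Cd\le G\le d^2$ and $\epsilon\le c$. Suppose each copy is measured by an adaptively chosen circuit of at most $G$ arbitrary two-qubit gates, with any number of ancillas. The number of copies necessary and sufficient for risk $\epsilon$, in infidelity or in relative entropy, is}
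\begin{equation}
\tilde\Theta\left(\min\left\{\frac{d^3}{\epsilon^2},\ \frac{d^5}{G\epsilon}\right\}\right).
\end{equation}

In this range, adaptivity helps by more than logarithms only when $G\gg\epsilon d^2$. The $\tilde O(d^3/\epsilon)$ rate of Refs.~\cite{Chen,FO} requires, at small $\epsilon$, about as many gates per copy as a generic unitary. Appendix D proves Theorems 2 and 3.

\textbf{Discussion:} The condition $\eta\le1/d$ in Theorem 1(b) cannot be relaxed by any power of $d$. For each $0<\gamma<1/2$, Appendix E gives a POVM and a sample size with $\eta=\Theta(d^{-1+\gamma})$ but minimax infidelity $O(d^{-1+2\gamma/3})$. There, positivity supplies information that linear inversion discards.

The $\beta$ of Eq.~(\ref{eq:rule}) counts dummy observations added after inversion. It is not the exponent of the determinant in Ref.~\cite{RBK10}, and no optimality is claimed here for that estimator.

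Several ingredients are borrowed. Weighted linear inversion and projection onto states are standard \cite{Scott,Guta}. The weight $W$ plays the role it has in the noncommutative Khintchine inequality \cite{LPP}, and the optimality condition for the mixture is Kiefer's \cite{Kiefer}. The lower bounds use the van Trees method \cite{GillLevit}. Bounds on the trace of the Fisher information were recently used for joint measurements in Ref.~\cite{NayakZhou}. Union bounds over measurement settings appear in Ref.~\cite{LoweNayak}. Struchalin \emph{et al.}\ \cite{Struchalin} observed that the gain from adaptive product measurements depends on finding product vectors in the kernel of the state.

\textbf{Conclusions:} One number governs the predictive risk of a tomographic measurement, and a simple hedged estimator attains that risk up to logarithms. Removing the $1/\sqrt N$ penalty requires testing vectors in the kernel of the unknown state. In the worst case that takes exponentially many gates per copy.

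Some questions remain. The powers of $\log d$ in Theorem 1 and of $t$ in Theorem 2 have not been optimized. The circuit results leave the window $d/n\lesssim G\lesssim d$ open. For asymmetric measurements at accuracy coarser than $1/d$, Theorem 1 supplies only an upper bound.

\appendix

\section{Appendix A}

This appendix proves Theorem 1(a) and evaluates $\kappa$ for symmetric libraries. We use the variational formula
\begin{equation}\label{eq:var}
\|H\|_W^2=\max_{L=L^\dagger}\big(2\Tr HL-\Tr WL^2\big),
\end{equation}
whose maximizer solves $H=\frac12(WL+LW)$. It shows that $\|H\|_W^2$ is jointly convex in $(H,W)$ and decreasing in $W$. Taking $L$ proportional to the sign of $H$ gives $\|H\|_1\le\|H\|_W$ whenever $W$ is a state.

\emph{The program.} Let $\varphi(M,W,\sigma)$ be the infimum of $\sum_i\Tr(\sigma E_i)\|X_i\|_W^2$ over all $(\mu,X)$ feasible in Eq.~(\ref{eq:sdp}). It is nonnegative and concave in $\sigma$. For full-rank $\sigma$ it equals $\Tr[J_WF_{M,\sigma}^{-1}]$. Indeed, the Cram\'er--Rao bound gives one inequality, and equality holds for
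$$\mu=\sigma,\qquad X_i=\sum_jH_j\,\frac{\Tr E_iH_j}{\Tr E_i\sigma},$$
with $\{H_j\}$ orthonormal for $F_{M,\sigma}$.

The objective in Eq.~(\ref{eq:sdp}) is the maximum over states $\sigma$ of a function linear in $\sigma$ and convex in $(\mu,X,W)$. By the minimax theorem \cite{Fan}, its optimal value is $\max_\sigma\inf_W\varphi=\kappa(M)^2$. (A nonnegative concave function has the same supremum over full-rank states as over all states.) The program is semidefinite because $\|X\|_W^2=\langle X,A_W^{-1}X\rangle$, where $A_W(L)=\frac12(WL+LW)$ is linear in $W$.

For a library, note that $A^{-1}\otimes B^{-1}$ is jointly convex in positive $A,B$ \cite{Ando}. Hence $\Tr[J_WF^{-1}]$ is jointly convex in $(W,F)$, and $F_{M,\sigma}$ is linear in the mixture $M$. The minimax theorem on the compact set $\{\sigma\ge I/2d\}$ gives a pair $(M,W)$ with $\varphi\le2\kappa(\cM)^2$ on that set. By concavity, $\varphi$ at any $\rho$ is at most twice its value at $(\rho+I/d)/2$. So this mixture has $\kappa(M)\le2\kappa(\cM)$.

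\emph{The risk.} Since $\rho_{\rm lin}$ is an unbiased average of independent terms,
$$\E\|\rho_{\rm lin}-\rho\|_1^2\le\E\|\rho_{\rm lin}-\rho\|_W^2\le C\eta^2.$$
The negative part of $\rho_{\rm lin}$ has trace at most $\frac12\|\rho_{\rm lin}-\rho\|_1$, so $\|\tilde\rho-\rho\|_1\le2\|\rho_{\rm lin}-\rho\|_1$. Also $\rhohat=(\tilde\rho+\eta I/d)/(1+\eta)$. Therefore $\E T^2\le C\eta^2$ and $\rhohat\ge(\eta/2d)I$.

The next step is a continuity estimate in the spirit of Ref.~\cite{AE}. Let $\Delta=(\rho-\rhohat)_+$. Then $\Tr\Delta=T$ and $\Delta\le b\rhohat$ with $b=2dT/\eta$. Using $\rho\le\rhohat+\Delta$ twice, together with operator monotonicity of the logarithm,
\begin{align*}
D&\le\Tr\,(\rhohat+\Delta)\big[\log(\rhohat+\Delta)-\log\rhohat\big]\\
&=\int_0^1\Tr\big[(\rhohat+\Delta)\,\partial_u\log(\rhohat+u\Delta)\big]\,du.
\end{align*}
The derivative is a positive operator, and its trace against $\rhohat+u\Delta$ is $T$. Moreover $\rhohat+\Delta\le\frac{1+b}{1+ub}(\rhohat+u\Delta)$. Integrating,
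$$D\le T\big[1+\log(1+b)\big]\le T\big[1+\log2d+T/\eta\big].$$
Taking expectations gives $\E D\le C\eta\log d$.

\emph{Symmetric libraries.} The function $\inf_{M,W}\varphi$ is concave and invariant, so it is largest at $\sigma=I/d$. At that point, joint convexity lets us average $(M,W)$ over the group, which gives $W=I/d$.

For the Pauli group, the averaged form $F$ is diagonal in the basis $P/d$ of nonidentity Pauli matrices. Thus $\kappa^2=\inf_M\sum_P1/F(P/d)$. The three single POVMs in the table have $F(P/d)=1/(d+1)$, $3^{-|P|}$ and $1/(d^2-1)$, where $|P|$ is the weight of $P$.

A pure product state has $\sum_P9^{|P|}\langle P\rangle^2=10^n-1$. Refining a separable POVM into pure product effects only increases $F$, so $\sum_P9^{|P|}F(P/d)\le10^n-1$. Since $\sum_P3^{|P|}=10^n-1$, Cauchy--Schwarz gives $\kappa^2\ge10^n-1$. Pauli bases attain this value.

\section{Appendix B}

All three lower bounds rest on one lemma. Let $\rho_0>0$ be a state and $K$ a projector with $K\rho_0K=fK$. Let $H_j$ be linearly independent traceless Hermitian matrices, and put
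\begin{gather*}
Z(x)=\sum_jx_jH_j,\qquad Q_{jl}=\Tr(KH_jKH_l),\\
\nu(x)=\|\rho_0^{-1/2}Z(x)\rho_0^{-1/2}\|.
\end{gather*}
Fix a protocol, and let $\cI(x)$ be the Fisher information matrix of its whole record when $\rho=\rho_0+Z(x)$. The scores of successive rounds are martingale differences. So $\cI(x)$ is the expected sum of the Fisher matrices of the POVMs performed, even when they are chosen adaptively.

\textbf{Lemma.} \emph{Suppose that, for some $\theta>0$,}

\emph{(i) $\Pr[\nu(x)\le\frac14]\ge\frac12$ when $x\sim\mathcal N(0,\theta^2I)$, and}

\emph{(ii) $\theta^2\,\Tr[Q\,\cI(x)]\le\Tr Q$ whenever $\nu(x)\le\frac12$.}

\noindent\emph{Then $\sup_\rho\E\,\delta\ge c\,\theta^2\,\Tr Q/f$.}

\emph{Proof.} Let $\nu(x)\le\frac12$, so that $\frac12\rho_0\le\rho\le\frac32\rho_0$. By Uhlmann's theorem there are factorizations $\rho=YY^\dagger$ and $\rhohat=\hat Y\hat Y^\dagger$ with $\|Y-\hat Y\|_2^2\le2\delta$.

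The matrix $KY$ has operator norm at most $\sqrt{3f/2}$. Clip the singular values of $K\hat Y$ at this level, obtaining $\tilde Y$. Clipping is the nearest-point map onto a convex set containing $KY$, so $\|KY-\tilde Y\|_2^2\le2\delta$. The matrix $\tilde Y\tilde Y^\dagger$ depends only on $\rhohat$. With $R=\tilde Y\tilde Y^\dagger-fK$,
\begin{equation}\label{eq:loss}
\|R-KZ(x)K\|_2^2\le12f\delta.
\end{equation}

Give $x$ the prior density $\pi\propto\chi^2\gamma$. Here $\gamma$ is the Gaussian density in (i), and $\chi$ is $2-4\nu$ clipped to $[0,1]$. By (i), $\int\chi^2\gamma\ge\frac12$. The norm $\nu$ dominates a linear functional whose length is the Lipschitz constant of $\nu$. Applying (i) to that functional gives $|\nabla\chi|\le3/(2\theta)$. Since $\nabla\log\pi=-x/\theta^2+2\nabla\chi/\chi$,
$$\E\big[\nabla\log\pi\cdot Q\,\nabla\log\pi\big]\le40\,\Tr Q/\theta^2.$$

Let $\xi$ be the gradient in $x$ of the joint log density of $x$ and the record. Adding the bound (ii) gives $\E[\xi\cdot Q\xi]\le41\Tr Q/\theta^2$. Integration by parts gives
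$$\E\,\Tr\big[(R-KZ(x)K)\,KZ(\xi)K\big]=\Tr Q.$$
As $\|KZ(\xi)K\|_2^2=\xi\cdot Q\xi$, Cauchy--Schwarz yields $\E\|R-KZ(x)K\|_2^2\ge\theta^2\Tr Q/41$. Now use Eq.~(\ref{eq:loss}). $\square$

\section{Appendix C}

This appendix proves Theorem 1(b) by constructing the data of the Lemma in four steps.

\emph{Step 1: the hardest directions.} Fix a full-rank $\sigma$ at which the infimum in Eq.~(\ref{eq:kappa}) is at least $\kappa^2/2$. In the symmetric case take $\sigma=I/d$. The closed convex hull of the forms $F_{M,\sigma}$, $M\in\cM$, is compact because $F_{M,\sigma}\le J_\sigma$.

Minimize $\Tr[J_WF^{-1}]$ over $F$ in this hull and over $W=W'+I/d$, with $W'$ a state. Call the minimum $v^2$. Since $W\ge W'$ and $W/2$ is a state, $\kappa/2\le v\le\kappa$. In the symmetric case, averaging gives a minimizer with $W=2I/d$.

Let $\{H_j\}$ be an orthonormal basis for the minimizing $F$, and write $H_j=\frac12(WL_j+L_jW)$. From now on, forms are written as matrices in this basis. In particular,
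$$\Tr J_W=\sum_j\Tr WL_j^2=v^2.$$
Moving $F$ toward $F_{M,\sigma}$ cannot lower the objective, so
\begin{equation}\label{eq:design}
\Tr[J_WF_{M,\sigma}]\le v^2\quad\text{for all }M\in\cM.
\end{equation}
By Eq.~(\ref{eq:var}), the gradient of the objective in $W$ is $-\sum_jL_j^2$. Optimality of $W'$ therefore gives
\begin{equation}\label{eq:flat}
\Big\|\sum_jL_j^2\Big\|\le\Tr\Big[W'\sum_jL_j^2\Big]\le v^2.
\end{equation}

\emph{Step 2: one scale of $W$.} The eigenvalues of $W$ lie in $[1/d,2]$. Assign each pair $(a,b)$ to the smallest number $w\in\{8/d,16/d,\dots\}$ that is at least $\max(w_a,w_b)$. Then $(w_a+w_b)/2\ge w/8$.

Only $O(\log d)$ values of $w$ occur, so one of them contributes at least $cv^2/\log d$ to $\sum_j\|H_j\|_W^2$. Fix this $w$, noting that $w\le8\|W\|$. Let $\Pi$ project onto the eigenvalues of $W$ that are at most $w$. Then
\begin{gather}
q:=\sum_j\|\Pi H_j\Pi\|_2^2\ge\frac{c\,wv^2}{\log d},\label{eq:q}\\
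\|\Pi H\Pi\|_2^2\le w\|H\|_W^2\quad\text{for all }H.\label{eq:dom}
\end{gather}
Fewer than $d/7$ eigenvalues of $W'$ exceed $7/d$. So the rank $p$ of $\Pi$ exceeds $6d/7$, and in particular $p\ge3$.

\emph{Step 3: a noisy background with a large kernel.} Take $s=2$ for a single POVM. For a library take $s=\lceil C_1g\rceil$, with $C_1$ large and $c_0$ so small that $s\le d/10$. Let $\alpha=c_1/s$, with $c_1$ a small constant.

Draw independent centered complex Gaussian vectors $\phi_1,\dots,\phi_s$ with covariance $I/d$, and $\zeta_1,\dots,\zeta_s$ with covariance $\sigma$. Put
$$\psi_a=\phi_a+\sqrt\alpha\,\zeta_a,\qquad\tau=\frac1s\sum_a\proj{\psi_a}.$$
Then $\E\tau=\Sigma:=I/d+\alpha\sigma$, and $\Tr\tau\le400$ except with probability $1/200$. Let $K$ project onto the vectors in the range of $\Pi$ that are orthogonal to every $\psi_a$. Define $K_0$ in the same way from the $\phi_a$.

The projector $K_0$ is uniformly random in the range of $\Pi$, with rank $r=p-s\ge p/3$. For Hermitian $H$ on that range, unitary invariance gives
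\begin{align*}
\E\|K_0HK_0\|_2^2&=\frac{r(rp-1)\Tr H^2+r(p-r)(\Tr H)^2}{p(p^2-1)}\\
&\ge\tfrac1{12}\Tr H^2.
\end{align*}
The sum $\sum_j\|K_0H_jK_0\|_2^2$ never exceeds $q$. Hence it is at least $q/24$ with probability at least $1/24$.

The $p\times s$ matrix with columns $\Pi\phi_a$ has smallest singular value at least an absolute constant, except with probability $1/200$. For large $d$ this follows from its concentration near or above $(\sqrt p-\sqrt s)/\sqrt d$ \cite{DS}. For the finitely many remaining $d$, it follows because the matrix has full rank almost surely.

Replacing $\phi_a$ by $\psi_a$ changes this matrix by at most $\sqrt{200c_1}$ in norm, except with probability $1/200$, by Markov's inequality. For small $c_1$ we then have $\|K-K_0\|\le1/20$. On all these events,
\begin{equation}\label{eq:Q}
\Tr Q\ge q\big(24^{-1/2}-\tfrac1{10}\big)^2\ge q/100.
\end{equation}

We claim that, outside one more event of probability $1/200$,
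\begin{equation}\label{eq:noise}
\Tr[J_WF_{M,\tau}]\le Cgv^2\quad\text{for all }M\in\cM.
\end{equation}

Consider first a single POVM. For each effect $E$, the ratio $\Tr E\tau/\Tr E\Sigma$ is a convex combination of variables distributed as the mean $\Gamma$ of two standard exponentials. Since $\E[1/\Gamma]=2$, convexity gives
$$\E\frac1{\Tr E\tau}\le\frac2{\Tr E\Sigma}\le\frac2{\alpha\,\Tr E\sigma}.$$
Equation (\ref{eq:noise}) follows from Eq.~(\ref{eq:design}) and Markov's inequality.

Now consider a library. For a fixed vector $e$, the ratio $\langle e|\tau|e\rangle/\langle e|\Sigma|e\rangle$ is the mean of $s$ standard exponentials. It falls below $\frac12$ with probability at most $e^{-s/6}$. For large $C_1$ it exceeds $\frac12$ at all $e^g$ fixed vectors, except with probability $1/200$. Using $\|\tau\|\le400$ and $\|\Sigma\|\le2$, every $e\in\cE$ then satisfies
$$\|\tau^{1/2}e\|\ge\tfrac1{\sqrt2}\|\Sigma^{1/2}e\|-\tfrac{21}d\ge\tfrac12\|\Sigma^{1/2}e\|.$$
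The last step holds because $\|\Sigma^{1/2}e\|\ge d^{-1/2}$ and $d\ge10C_1$ is large. So $\Tr E\tau\ge\frac\alpha4\Tr E\sigma$ for every effect, and Eq.~(\ref{eq:design}) again gives Eq.~(\ref{eq:noise}).

Since $4/200<1/24$, some realization satisfies Eqs.~(\ref{eq:Q}) and (\ref{eq:noise}) and has $\Tr\tau\le400$. Fix one.

\emph{Step 4: the family of states.} With $c_2$ a small constant, set
$$\theta^2=\frac{c_2}{Ng\log d},\quad u=2\theta v\sqrt{2\log2d},\quad f=4uw.$$
Then $u\le\eta/256$. Under either hypothesis of Theorem 1(b), this implies
\begin{equation}\label{eq:small}
u\le\frac1{128\,d\,\|W\|}.
\end{equation}

Let $B=\frac18W(I-\Pi)+f\Pi$. Equation (\ref{eq:small}) gives $B\ge fI$ and $\Tr B\le\frac12$. Define the state
$$\rho_0=\lambda\tau+B,$$
where normalization forces $\lambda\ge1/800$. Because $K\tau=0$ and $K\le\Pi$, we have $K\rho_0K=fK$.

Put $L=\sum_jx_jL_j$. The matrix Gaussian inequality $\E\|L\|\le\theta\sqrt{2\log2d}\,\|\sum_jL_j^2\|^{1/2}$ \cite{Tropp} and Eq.~(\ref{eq:flat}) show that $\|L\|\le u$ with probability at least $\frac12$. Now $Z(x)=\frac12(WL+LW)$ and $\rho_0\ge B$. So on that event,
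\begin{align*}
\nu(x)&\le\|B^{-1/2}W\|\,\|L\|\,\|B^{-1/2}\|\\
&\le\max\Big\{\frac{uw}f,\ \sqrt{2u\|W\|/w}\Big\}=\frac14,
\end{align*}
where we used Eq.~(\ref{eq:small}) and $w\ge8/d$. This is hypothesis (i).

If $\nu(x)\le\frac12$, then $\rho\ge\tau/1600$. Equation (\ref{eq:dom}) gives $Q\le wJ_W$. Together with Eqs.~(\ref{eq:noise}), (\ref{eq:q}) and (\ref{eq:Q}), this yields
$$\Tr[Q\,\cI(x)]\le CNgwv^2\le CNg\log d\ \Tr Q.$$
For small $c_2$ this is hypothesis (ii). The Lemma gives
$$\sup_\rho\E\,\delta\ge\frac{c\,\theta^2v^2}{u\log d}\ge\frac{c\,\kappa}{\sqrt{Ng}\,\log^2d}.\qquad\square$$

\section{Appendix D}

The lower bounds of Theorems 2 and 3 use one family of states. Let $K$ be a projector of rank $r\ge2$, let $P=I-K$, and for $f\le1/2d$ put
$$\rho_0=\lambda P+fK,\qquad\lambda=\frac{1-rf}{d-r}\ge\frac1d.$$
Let $\{H_j\}$ be a Hilbert--Schmidt orthonormal basis of the traceless Hermitian matrices supported on $K$. Then $Q$ is the identity matrix of size $r^2-1$.

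A Gaussian Hermitian matrix satisfies $\E\|Z(x)\|\le C\theta\sqrt r$ \cite{DS}, so hypothesis (i) holds with $\theta=cf/\sqrt r$. The Lemma becomes
\begin{equation}\label{eq:engine}
\Tr\,\cI(x)\le\frac{r^3}{f^2}\quad\Longrightarrow\quad\sup_\rho\E\,\delta\ge c\,rf.
\end{equation}
The hypothesis need only be checked for states with
$$\lambda P+\tfrac f2K\le\rho\le\lambda I.$$

\emph{Proof of Theorem 2.} Take $r=\lfloor d/16t\rfloor$. For small $c_0$, we have $r\ge4g$. For a unit vector $e$ on $t'\le t$ copies, let $\omega_e$ be the average of its single-copy marginals.

Let $K$ be uniformly random. For a pure state $\omega$, the variable $\Tr K\omega$ has a Beta$(r,d-r)$ distribution. Its moments are at most those of Gamma$(r)/d$, so $\E\exp(\frac d2\Tr K\omega)\le2^r$. By convexity the same holds for mixed $\omega$. Hence $\Pr[\Tr K\omega\ge2r/d]\le e^{-0.3r}$.

Take a union bound over the $e^g$ fixed vectors. Moving $e$ by $1/d$ changes $\Tr K\omega_e$ by at most $2/d$. So some $K$ satisfies
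$$\sum_{i=1}^{t'}\langle e|K_i|e\rangle\le\frac{3rt'}d\le\frac12\quad\text{for all }e\in\cE,$$
where $K_i$ acts on copy $i$.

Refine each POVM into effects $c_e\proj e$ with $e\in\cE$. This can only increase the Fisher information, and $\sum_ec_e=d^{t'}$. Because $P^{\otimes t'}\ge I-\sum_iK_i$,
$$\langle e|\rho^{\otimes t'}|e\rangle\ge\lambda^{t'}/2.$$
The derivative of the left side along $H_j$ is $\Tr H_jA_e$, for a positive operator $A_e$ supported on $K$. Since $\rho\le\lambda I$,
$$\Tr A_e\le\lambda^{t'-1}\sum_i\langle e|K_i|e\rangle\le\lambda^{t'-1}\frac{3rt'}d.$$

Now $\sum_j(\Tr H_jA_e)^2\le(\Tr A_e)^2$. So the Fisher matrix of one round has trace at most
$$18(\lambda d)^{t'-2}r^2t'^2\le36r^2tt',$$
using $1\le\lambda d\le(1-1/16t)^{-1}$. Summing over rounds, $\Tr\,\cI(x)\le36r^2tN$. Apply Eq.~(\ref{eq:engine}) with $f=\min\{1/2d,\sqrt{r/36tN}\}$. $\square$

\emph{Lower bound in Theorem 3.} Take $r=d/2$. A circuit $U$ touches at most $2G$ ancillas. Its effects are $\proj{e_y}$, with unnormalized vectors $e_y=(I\otimes\langle0|)U^\dagger|y\rangle$. Define
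$$\Phi=\sum_y\big(\tfrac12\|e_y\|-\|Pe_y\|\big)_+^2.$$

Let $P=VP_0V^\dagger$, with $P_0$ fixed and $V$ Haar random. For each $y$, the event $\|Pe_y\|<\frac12\|e_y\|$ has probability at most $e^{-cd}$. So $\E\Phi\le de^{-cd}\le C$. Because $\sum_y\proj{e_y}=I$, the function $\sqrt\Phi$ is $1$-Lipschitz in $V$ for the Hilbert--Schmidt norm. Such a function exceeds its mean by $z$ with probability at most $e^{-cdz^2}$ \cite{Meckes}.

The circuits have a net of size $e^{CGn}$ at operator-norm precision $d^{-1/2}$. Replacing $U$ by a neighbor $U'$ gives $\sum_y\|e_y-e_y'\|^2\le d\|U-U'\|^2\le1$, which changes $\sqrt\Phi$ by at most $\frac32$. By a union bound, some $P$ has
$$\Phi\le CGn/d\quad\text{for every circuit}.$$

Outcome $y$ contributes at most $\|e_y\|^4/\langle e_y|\rho|e_y\rangle$ to the trace of the Fisher matrix. If $\|Pe_y\|\ge\frac14\|e_y\|$, this is at most $16d\|e_y\|^2$. Otherwise it is at most $2\|e_y\|^2/f$, and these remaining outcomes have $\sum\|e_y\|^2\le16\Phi$. Therefore
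$$\Tr\,\cI(x)\le CN\Big(d^2+\frac{Gn}{df}\Big).$$
Apply Eq.~(\ref{eq:engine}) with $f=c\min\{1/d,\sqrt{d/N},d^4/(nGN)\}$ to get
$$\sup_\rho\E\,\delta\ge c\min\Big\{1,\ \sqrt{\frac{d^3}N},\ \frac{d^5}{nGN}\Big\}.$$

\emph{Upper bound in Theorem 3.} Clifford bases and Theorem 1(a) give the first term. For the second we use three published results.

First, a protocol with unrestricted adaptive single-copy POVMs reaches $D\le\epsilon$ with probability $0.99$ from $\tilde O(d^3/\epsilon)$ copies \cite[Cor.~1.10]{FO}. Repeat it $O(\log1/\epsilon)$ times, and keep an output that is close in Bures distance to most of the others. This gives $\E\,\delta=O(\epsilon)$.

Second, $D\le C\delta\log(e\|\rhohat^{-1}\|)$ \cite[Thm.~2.32]{FO}. So mixing in $\epsilon I/d$ converts infidelity to relative entropy at logarithmic cost.

Third, for $m$ a power of two, any $m$ orthonormal vectors on $n+1$ qubits can be mapped to computational basis vectors with $O(md)$ gates \cite{Iten}. Choose such an $m\le d$ of order $G/d$.

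It remains to simulate an arbitrary POVM. Refine it to $d\proj e\,\pi(de)$, where $\pi$ is a probability measure on unit vectors. Draw $e_1,\dots,e_m$ independently from $\pi$. The mean of $\sum_j\proj{e_j}$ is at most $I$. By the matrix Chernoff bound \cite{Tropp}, its norm exceeds $b=C\log(d/\epsilon)$ with probability at most $d2^{-b}$.

When it does not, the vectors $b^{-1/2}e_j\otimes|0\rangle$ have Gram matrix at most $I$. They can be made orthonormal by adding components along the ancilla state $|1\rangle$. So $G$ gates realize a POVM that includes the effects $\proj{e_j}/b$.

Up to an error $d2^{-b}$, one of these effects occurs with probability $m/(bd)$, and its vector then has the Born distribution of the target POVM. Repeat on fresh copies until this happens. The total number of copies is $\tilde O(d^4/(m\epsilon))=\tilde O(d^5/(G\epsilon))$, except with probability $\epsilon$. The accumulated error is also at most $\epsilon$ if the constant in $b$ is large. $\square$

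\section{Appendix E}

This appendix shows that the threshold $1/d$ in Theorem 1(b) has the right exponent. Write
$$\rho=\begin{pmatrix}a&z^\dagger\\z&S\end{pmatrix},\qquad z\in\mathbb C^{d-1}.$$

The POVM picks a uniformly random $A$ among the $d^2$ matrices $\proj j$, $|j\rangle\!\langle k|+|k\rangle\!\langle j|$ and $i|j\rangle\!\langle k|-i|k\rangle\!\langle j|$, with $j<k$. It then measures $\{(I\pm b_AA)/2\}$. Take $N=d^{20}$ and $s=d^{-3/2+\gamma}$. Set $b_A=d/(s\sqrt N)$ for the matrices that probe $z$, and $b_A=\frac12$ for the others.

For every state, the entries of $z$ are then measured with variance $\Theta(s^2)$, and the other entries with variance $O(d^{-18})$. In Eq.~(\ref{eq:kappa}), $\|H\|_W\ge\|H\|_1$ gives $\eta^2\ge cs^2d$. The choice $W=(\proj0+I/d)/2$ gives $\eta^2\le Cs^2d$. So $\eta=\Theta(d^{-1+\gamma})$.

Estimate $a$ and $S$ to within $d^{-5}$ in operator norm, which fails with probability $O(d^{-6})$. Add $d^{-5}$ times the identity to get $a_1\ge a$ and $S_1\ge S$. Substituting these into $\rho$ gives a positive matrix $\rho_1$ with $\|\rho_1-\rho\|_1\le2d^{-4}$.

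Call an eigenvalue $s_k$ of $S_1$ \emph{small} if it is at most $h=s^{2/3}$. Let $\rho_2$ be $\rho_1$ with the components of $z$ along small eigenvalues deleted. We claim that the squared Bures distance between $\rho_1$ and $\rho_2$ is at most $2h$.

To see this, realize $\rho_1$ as the Gram matrix of a vector $y$ and vectors $\sqrt{s_k}\,o_k$, with the $o_k$ orthonormal. Let $o$ be the unit vector along the projection of $y$ onto the span of the small $o_k$. In each small $o_k$, replace the component along $o$ by the same component along a new unit vector orthogonal to everything else. The new Gram matrix is $\rho_2$. The vectors have moved by a total squared distance
$$2\sum_{k\ \rm small}s_k|\langle o,o_k\rangle|^2\le2h,$$
which proves the claim.

The surviving part of $z$ lies in a known subspace of dimension at most $2/h$. Projecting the unbiased estimate of $z$ onto it estimates $\rho_2$ with expected trace-norm error $O(s/\sqrt h)$. Report the nearest state in trace norm. Squared Bures distance is at most trace norm, so the triangle inequality gives
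$$\E\,\delta=O(h+s/\sqrt h)=O(d^{-1+2\gamma/3}).\qquad\square$$

\end{document}
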